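# Instance-Optimal Certification of the MMSE

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary attribute S is correlated with a feature T, which is released through a known mechanism with conditional densities. We ask how large a lower bound for the minimum mean-square error (MMSE) of S can be certified from n unsanitized samples, with no assumption on their distribution. For every such mechanism and every distribution, the answer is the MMSE of an adversary who also holds a list of m records containing the target. If certification must succeed throughout a total variation ball of small radius ε, then m is of order (n/ε) log(1+εn). This holds up to any fixed additive accuracy for large n, with constants and an admissible range of ε that depend only on that accuracy. A single explicit certificate, which needs neither training nor a Barron constant, reaches lists of order n log n for all distributions. As an application, we find the worst-case sample complexity of auditing bounded features under Gaussian noise, up to constants in fixed dimension and in exponent in high dimension.**

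## I. Introduction

To show that a sanitized feature hides a sensitive attribute, an auditor must bound the loss of every adversary from below. Diaz, Kairouz, Liao and Sankar [1] obtained such a bound by training a two-layer network and subtracting a correction that depends on a Barron constant. Later work treated vector features [2] and other hypothesis classes [3]. These bounds contain an approximation term that must be controlled separately. They also leave open the underlying question: what is the largest lower bound that n samples can justify, by any method?

This paper answers that question for a binary attribute and an auditor who, like a data curator, holds unsanitized records and knows the mechanism. Let $\mathrm{mmse}_m(P)$ be the MMSE of an adversary who sees the release and also holds m independent records from P, one of which produced it. Let $\mathrm{cert}_{n,\varepsilon}(P)$ be the largest value that a distribution-free lower confidence bound can reach throughout the total variation ball of radius ε around P. Put

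$$m_{n,\varepsilon}:=\frac n\varepsilon\log(1+\varepsilon n),\qquad m_{n,0}:=n^2.$$

We prove that for every $\delta\in(0,1)$ there is $c=c(\delta)>0$ such that, for $n\ge2$ and $0\le\varepsilon\le c$,

$$\mathrm{mmse}_{c\,m_{n,\varepsilon}}(P)-\delta\;\le\;\mathrm{cert}_{n,\varepsilon}(P)\;\le\;\mathrm{mmse}_{C m_{n,\varepsilon}}(P)+C\sqrt{\frac{\log n}{n}}.\tag{1}$$

Here C is absolute, and neither constant depends on P, the mechanism or the dimension. Thus an audit certifies essentially the privacy that survives a linkage attack with a list of size $m_{n,\varepsilon}$.

The certificate behind the left inequality is valid for all distributions but is tailored to P. We also give one certificate that knows nothing about P and reaches lists of order $n\log n$, which is the order of $m_{n,\varepsilon}$ for fixed $\varepsilon>0$. It rests on a structural fact: $\mathrm{mmse}(P)-\mathrm{mmse}_m(P)$ is always a Hausdorff moment sequence in m.

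The closest earlier results concern distributions on K symbols observed without a mechanism. Testing uniformity takes order $\sqrt K$ samples [4], estimating $L^1$ distances takes order $K/\log K$ [5], [6], and the transition between the two was found up to a logarithmic factor in [7]. The gain from n to $n\log n$ is known for unseen species [8] and, distribution by distribution, for additive properties [9]. Our use of polynomial approximation and moment matching comes from this literature, especially [10]. For entropy under Gaussian smoothing, [11] gave a plug-in risk of $e^{O(d)}n^{-1/2}$ and an exponential lower bound based on codebooks. The downward bias of an empirical optimum was used for certification in [12], and resampling was used to limit distribution-free bounds in [13]. To our knowledge, (1) is the first matching characterization for general mechanisms and individual distributions.

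Section II fixes the setting, and Section III constructs the universal certificate. Sections IV and V prove the two sides of (1). Section VI derives worst-case consequences, and Section VII concludes.

## II. Problem Setting and Preliminaries

### A. Minimum Mean Square Error

A *record* is a pair $X=(S,T)\in\{\pm1\}\times\mathcal T$. The mechanism releases $Y\in\mathcal Y$ with jointly measurable conditional density $w(y|T)$ with respect to a σ-finite measure $dy$. Both $\mathcal T$ and $\mathcal Y$ are standard Borel spaces. Logarithms are natural.

For a finite measure μ on records, with total mass $|\mu|$, define

$$\mathrm{mmse}(\mu):=\int\psi\big(f_+(y),f_-(y)\big)\,dy,\qquad f_\pm(y):=\int \mathbb 1_{s=\pm1}\,w(y|t)\,d\mu(s,t),$$

where $\psi(a,b)=4ab/(a+b)$ and $\psi(0,0)=0$. For a probability measure this equals $\inf_h\mathbb E[(S-h(Y))^2]$.

The function ψ is concave and positively homogeneous. It is nondecreasing and 4-Lipschitz in each argument, and $0\le\psi(a,b)\le\min\{a+b,4a,4b\}$. Hence mmse is concave and homogeneous, and

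$$\mathrm{mmse}(\mu)\le|\mu|,\qquad 0\le\mathrm{mmse}(\mu+\nu)-\mathrm{mmse}(\mu)\le4|\nu|.\tag{2}$$

Comparing P and Q with $P\wedge Q$ gives

$$|\mathrm{mmse}(P)-\mathrm{mmse}(Q)|\le4\,\mathrm{TV}(P,Q).\tag{3}$$

### B. Certificates

A *certificate* is a possibly randomized statistic $\hat\ell$ of n independent records. It is *sound* if

$$Q^n\big(\hat\ell>\mathrm{mmse}(Q)\big)\le1/3\quad\text{for every distribution }Q.$$

We define $\mathrm{cert}_{n,\varepsilon}(P)$ as the supremum of those ℓ for which some sound certificate satisfies

$$Q^n(\hat\ell\ge\ell)\ge2/3\quad\text{whenever }\mathrm{TV}(Q,P)\le\varepsilon.\tag{4}$$

Taking a median of $O(\log(1/\alpha))$ repetitions reduces both error probabilities to α. A certificate can simulate the mechanism, so upper bounds for $\mathrm{cert}_{n,\varepsilon}$ also apply to auditors who see only sanitized samples.

### C. MMSE with a List

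Let $\hat P_m$ be the empirical distribution of m independent records from P, and define

$$\mathrm{mmse}_m(P):=\mathbb E[\mathrm{mmse}(\hat P_m)].$$

Noninteger subscripts are rounded up. This is the loss of an adversary who knows the m records, including their attributes, and observes the release of a uniformly chosen one.

Clearly $\mathrm{mmse}_1(P)=0$. Since $\hat P_{m+1}$ is the average of its leave-one-out versions, concavity gives

$$\mathrm{mmse}_m(P)\le\mathrm{mmse}_{m+1}(P)\le\mathrm{mmse}(P).$$

Coupling the records shows that (3) also holds for $\mathrm{mmse}_m$.

### D. Three Inequalities and a Polynomial

We use the following standard facts [14], [15].

- *McDiarmid.* If changing any one of n independent variables changes f by at most B, then each of $\pm(f-\mathbb Ef)$ exceeds τ with probability at most $e^{-2\tau^2/(nB^2)}$.
- *Efron–Stein.* For a function f of independent variables, $\mathrm{Var}\,f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on the i-th variable.
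- *Poisson Poincaré.* If adding a point x to a Poisson process changes f by at most $g(x)$, then $\mathrm{Var}\,f$ is at most the integral of $g^2$ against the intensity.

For an integer $L\ge1$, define the Fejér polynomial by

$$\phi_L(v)=\sum_{j=0}^{L-1}\alpha_jv^j:=\frac{\sin^2(L\theta)}{L^2\sin^2\theta},\qquad v=\cos^2\theta.$$

**Lemma 1.** *We have $\phi_L(1)=1$ and $\sum_j|\alpha_j|\le6^{L-1}/L^2$. For $v\in[0,1]$,*

$$0\le\phi_L(v)\le\min\Big\{1,\frac1{L^2(1-v)}\Big\},\qquad v\phi_L(v)\ge1-L^2(1-v).\tag{5}$$

*Proof.* Write $\phi_L(v)=U_{L-1}(\sqrt v)^2/L^2$, where $U_k$ is the Chebyshev polynomial of the second kind. The recursion $U_{k+1}=2xU_k-U_{k-1}$ bounds the sum of the absolute coefficients of $U_k$ by $(1+\sqrt2)^k$, and $(1+\sqrt2)^2<6$.

The upper bounds in (5) follow from $|\sin L\theta|\le\min\{1,L|\sin\theta|\}$. Finally,

$$1-\phi_L(v)=\frac2{L^2}\sum_{i,j=1}^L\sin^2((i-j)\theta)\le\frac{L^2-1}3(1-v),$$

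and $1-v\phi_L\le(1-v)+(1-\phi_L)$. □

## III. A Universal Certificate

The next proposition shows that $\mathrm{mmse}_m$ has the same form as the expected coverage in a species sampling problem. This is what allows us to extrapolate it beyond the sample size.

**Proposition 1.** *For every P there is a positive measure π on $[0,1]$, of total mass $\mathrm{mmse}(P)$, such that*

$$\mathrm{mmse}_m(P)=\int(1-u^{m-1})\,d\pi(u),\qquad m=1,2,\dots\tag{6}$$

*Proof.* Fix y and put $W=w(y|T)$. For almost every y we have $\mathbb EW<\infty$. For $\lambda\ge0$, let

$$u(\lambda)=\mathbb E e^{-\lambda W},\qquad a_\pm(\lambda)=\mathbb E[\mathbb 1_{S=\pm1}We^{-\lambda W}],\qquad\Phi=\psi(a_+,a_-).$$

Then $-u'=a_++a_-$. Since ψ is monotone, Φ is continuous, nonincreasing and tends to zero at infinity.

For $m\ge2$ independent records, put $A_\pm=\sum_i\mathbb 1_{S_i=\pm1}W_i$. Then

$$\psi(A_+,A_-)=\int_0^\infty4A_+A_-\,e^{-\lambda\sum_iW_i}\,d\lambda.$$

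Only pairs of distinct records contribute to $A_+A_-$. Therefore

$$\begin{aligned}\frac1m\mathbb E\,\psi(A_+,A_-)&=(m-1)\int_0^\infty4a_+a_-u^{m-2}\,d\lambda\\&=\int_0^\infty\Phi\;d(1-u^{m-1})=\int_0^\infty(1-u^{m-1})\,(-d\Phi).\end{aligned}$$

Let π be the image of the positive measure $(-d\Phi)\,dy$ under the map $(\lambda,y)\mapsto u$. Its mass is $\int\Phi(0)\,dy=\mathrm{mmse}(P)$. Integration in y gives (6), and both sides vanish when $m=1$. □

Given an integer $2\le L\le n$, let $b=\lfloor n/L\rfloor$, and form $\hat P_k$ from the first k records of the sample. For $\alpha\in(0,1)$, we propose the certificate

$$\hat\ell_L:=\sum_{j=0}^{L-1}\alpha_j\,\mathrm{mmse}(\hat P_{jb+1})-\tau,\qquad\tau:=6^L\sqrt{\frac{\log(1/\alpha)}{2n}}.\tag{7}$$

**Theorem 1.** *For every P, each of the following holds with probability at least $1-\alpha$:*

$$\hat\ell_L\le\mathrm{mmse}(P),\tag{8}$$

$$\hat\ell_L\ge\mathrm{mmse}_m(P)-\frac{4m}{nL}-2\tau\quad\text{for all integers }m\ge n/L.\tag{9}$$

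*Proof.* Let Θ be the sum in (7). By Proposition 1 and $\sum_j\alpha_j=1$,

$$\mathbb E\Theta=\int\big(1-\phi_L(u^b)\big)\,d\pi(u)\le\mathrm{mmse}(P).$$

For a lower bound, set $k=\lceil m/b\rceil$, $\beta=k/L^2$, $v=u^b$ and $x=L^2(1-v)$. Since $u^{m-1}\ge v^k\ge(1-\beta x)_+$, Lemma 1 gives

$$\phi_L(v)-u^{m-1}\le\min\{1,1/x\}-(1-\beta x)_+\le\beta.$$

The last inequality is immediate for $x\le1$ and for $x\ge1/\beta$. Between these points the middle expression is convex, and it equals β at both ends. As $m\ge b\ge n/(2L)$, we have $\beta\le4m/(nL)$. Since π has mass at most one,

$$\mathbb E\Theta\ge\mathrm{mmse}_m(P)-\frac{4m}{nL}.$$

The term $j=0$ of Θ vanishes. By (3), changing one record therefore changes Θ by at most $(4/b)\sum_j|\alpha_j|\le6^L/n$. McDiarmid's inequality completes the proof. □

For $L=2$, (7) is a plug-in bound with a correction of order $n^{-1/2}$. For large n and $L=\lfloor\frac18\log n\rfloor$, we have $\tau\le n^{-1/4}\sqrt{\log(1/\alpha)}$. For fixed $\varepsilon>0$ and α, the certificate then reaches

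$$\mathrm{mmse}_{\varepsilon n\log n}(P)-O(\varepsilon)-o(1)$$

throughout the ε-ball around every P.

No optimization is needed to evaluate (7). The quantity $\mathrm{mmse}(\hat P_k)$ is the expected loss, under $\hat P_k$ and fresh noise, of the predictor

$$y\mapsto\frac{\sum_{i\le k}S_i\,w(y|T_i)}{\sum_{i\le k}w(y|T_i)}.$$

For Gaussian noise this is a two-layer softmax network whose weights are read off the data. Averaging over n simulated releases for each term takes $O(Ln^2)$ density evaluations and adds an error of order τ.

## IV. A General Upper Bound for Certificates

We now show that no certificate can substantially exceed the MMSE with a list of order $m_{n,\varepsilon}$. We need two distributions with matching moments, one concentrated at zero and the other avoiding zero. The use of square nodes for this purpose goes back to dual polynomials for the OR function [16].

**Lemma 2.** *Let $L\ge1$ be an integer and $0<\gamma\le1/8$. There are finitely supported distributions $\nu_0$ on $[0,1]$ and $\nu_1$ on $[\gamma/L^2,1]$ with $\nu_0(0)\ge1-4\gamma$. Their moments agree up to order L, and all higher moments differ by at most 5γ.*

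*Proof.* Let $x_j=j^2/L^2$ for $0\le j\le L$, and let $x_*=\gamma/L^2$. Lagrange interpolation gives $q(x_*)=\sum_j\beta_jq(x_j)$ for all polynomials q of degree at most L. Here $\sum_j\beta_j=1$ and $\beta_0>0$. For $j\ge1$,

$$|\beta_j|\le\frac\gamma{j^2}\prod_{\substack{1\le i\le L\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\gamma}{j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{2\gamma}{j^2}.$$

Thus $\sum_{j\ge1}|\beta_j|\le4\gamma$. The measures $\sum_j\beta_j^+\delta_{x_j}$ and $\delta_{x_*}+\sum_j\beta_j^-\delta_{x_j}$ have the same mass, which is at least one. Normalizing them gives $\nu_0$ and $\nu_1$. □

**Theorem 2.** *There is an absolute constant C such that, for every P, $n\ge2$ and $\varepsilon\in[0,1]$,*

$$\mathrm{cert}_{n,\varepsilon}(P)\le\mathrm{mmse}_{Cm_{n,\varepsilon}}(P)+C\sqrt{\frac{\log n}n}.$$

*Proof.* Soundness implies $\mathrm{cert}_{n,\varepsilon}\le1$, so we may assume that n exceeds an absolute constant. Let $\hat\ell$ be sound and satisfy (4). Put $\varepsilon'=\max\{\varepsilon,1/(50n)\}$. Since $\mathrm{TV}(Q^n,P^n)\le n\,\mathrm{TV}(Q,P)$,

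$$Q^n(\hat\ell\ge\ell)\ge2/3-0.02\quad\text{whenever }\mathrm{TV}(Q,P)\le\varepsilon'.\tag{10}$$

*Two random distributions.* Apply Lemma 2 with $L=\lceil\log(1+\varepsilon'n)\rceil$ and $\gamma=\varepsilon'/400$, and put $h=L/(32n)$. For $i=0,1$, define

$$\mu_i=\nu_i(0)P+\sum_{x>0}hx\,N_{i,x},$$

where the $N_{i,x}$ are independent Poisson processes with intensities $\nu_i(x)P/(hx)$. Let $Q_i=\mu_i/|\mu_i|$, with $Q_i=P$ if $\mu_i=0$. Then $\mathbb E|\mu_i|=1$ and $\mathrm{Var}|\mu_i|\le h$.

The random part of $\mu_0$ has expected mass at most 4γ, and $|\mu_0|\ge1/2$. By Markov's inequality,

$$\mathbb P\big(\mathrm{TV}(Q_0,P)>\varepsilon'\big)\le8\gamma/\varepsilon'=0.02.\tag{11}$$

*The samples are nearly indistinguishable.* Given $\mu_i$, draw a Poisson sample with intensity $2n\mu_i$. Put $\vartheta=2nh=L/16$. A point of $N_{i,x}$ is drawn a Poisson number of times, with mean $\vartheta x$. By Poisson marking, the unconditional law of the sample is that of $\sum_{k\ge1}kN^{(k)}$, where the $N^{(k)}$ are independent Poisson processes with intensities $I_{i,k}P$ and

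$$I_{i,k}=2n\int e^{-\vartheta x}\frac{(\vartheta x)^{k-1}}{k!}\,d\nu_i(x).$$

The component $\nu_i(0)P$ is included here as $x=0$, $k=1$.

The total variation between the two sample laws is at most $\sum_k|I_{0,k}-I_{1,k}|$. Expanding the exponential and using Lemma 2,

$$\sum_k|I_{0,k}-I_{1,k}|\le10\gamma n\sum_{j>L}\frac{(2\vartheta)^j}{j!}\le10\gamma n\sum_{j>L}e^{-j}\le0.015.$$

The sample size has mean 2n and variance at most $2n+4n^2h$. It is therefore below n with probability at most $2/n+4h$. Otherwise, choosing n of its points in random order gives, conditionally on $\mu_i$, a sample from $Q_i^n$. Together with (10) and (11), this yields

$$\mathbb E\,Q_1^n(\hat\ell\ge\ell)\ge2/3-0.055-4/n-8h\ge0.6.$$

By soundness,

$$\mathbb P\big(\mathrm{mmse}(Q_1)\ge\ell\big)\ge1/4.\tag{12}$$

*The MMSE under the second distribution.* By (2) and the Poisson Poincaré inequality, $\mathrm{Var}[\mathrm{mmse}(\mu_1)]\le16h$. Homogeneity gives $|\mathrm{mmse}(Q_1)-\mathrm{mmse}(\mu_1)|\le\big|1-|\mu_1|\big|$. Hence $\mathrm{mmse}(Q_1)$ is within $5\sqrt h$ of $\mathbb E[\mathrm{mmse}(\mu_1)]$ in $L^2$. Chebyshev's inequality and (12) imply

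$$\ell\le\mathbb E[\mathrm{mmse}(\mu_1)]+10\sqrt h.\tag{13}$$

Let $z=\lceil L^2/(h\gamma)\rceil$. We can obtain $N_{1,x}$ from a Poisson process $N'_x$ of intensity $z\nu_1(x)P$ by keeping each point with probability $1/(zhx)\le1$. The conditional mean of $\mu_1$ is then $N'/z$, where $N'=\sum_xN'_x$ is Poisson with intensity $zP$.

Let K be Poisson with mean z. Concavity gives

$$\begin{aligned}\mathbb E[\mathrm{mmse}(\mu_1)]&\le\frac1z\mathbb E[K\,\mathrm{mmse}_K(P)]=\mathbb E[\mathrm{mmse}_{K+1}(P)]\\&\le\mathrm{mmse}_{2z}(P)+\mathbb P(K\ge2z)\le\mathrm{mmse}_{2z}(P)+\frac1z.\end{aligned}$$

Since $\varepsilon'n\ge1/50$, we have $n\le z=O(m_{n,\varepsilon'})$. Moreover, $m_{n,\varepsilon'}\le m_{n,\varepsilon}$ and $h=O(n^{-1}\log n)$. Substitution in (13) proves the theorem. □

For fixed $\varepsilon>0$ and large n, Theorems 1 and 2 show that (7) is optimal at every P simultaneously. The remaining slack is $O(\varepsilon)$ in value and a factor $O(\varepsilon^{-2})$ in list size.

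## V. Attaining the Bound at Every Small Tolerance

When ε tends to zero with n, Theorem 2 permits lists longer than $n\log n$. The next theorem shows that a certificate tailored to P attains them. Here P can be a model supplied by an untrusted party, since the certificate stays sound if the model is wrong.

**Theorem 3.** *For every $\delta\in(0,1)$ there is $c>0$, depending only on δ, such that for every P, $n\ge1$ and $\varepsilon\in[0,c]$,*

$$\mathrm{cert}_{n,\varepsilon}(P)\ge\mathrm{mmse}_{c\,m_{n,\varepsilon}}(P)-\delta.$$

*Proof.* Let $\kappa\le1/64$ be a positive constant to be chosen in terms of δ, and take $c=\min\{\kappa\delta/320,(\kappa/20)^2\}$. If $n<20/\kappa$, then $cm_{n,\varepsilon}\le1$ and the claim is trivial. Otherwise, put

$$\varepsilon'=\max\{\varepsilon,1/n\},\qquad L=\Big\lceil\tfrac1{20}\log(1+\varepsilon'n)\Big\rceil,\qquad M=\frac{\kappa nL}{\varepsilon'},$$

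and let $N=\lfloor n/4\rfloor$ and $b=\lfloor N/L\rfloor$. Then $\varepsilon'\le\kappa/20$, $N\ge n/8$ and $b\ge N/(2L)$. Consequently,

$$m_{n,\varepsilon}\le\frac{40M}\kappa,\qquad20\le\frac M{bL^2}\le\frac{16\kappa}{\varepsilon'}.\tag{14}$$

*Truncating the mechanism.* Let $p(y)=\mathbb E_P[w(y|T)]$ and $\tilde w=w\,\mathbb 1_{w\le Mp}$. Define $G(Q)$ as $\mathrm{mmse}(Q)$ with $\tilde w$ in place of w. Monotonicity gives $G(Q)\le\mathrm{mmse}(Q)$. We claim that

$$\mathrm{mmse}_k(P)\le G(P)+4(k-1)/M.\tag{15}$$

To see this, fix y and consider k records, with $W_i$ and $A_\pm$ as in Proposition 1. If no $W_i$ exceeds $Mp(y)$, truncation has no effect. The event $W_i>Mp(y)$ has probability at most $1/M$. On that event, $\psi(A_+,A_-)\le4\sum_{j\ne i}W_j$, and this sum is independent of $W_i$. Thus truncation lowers $k^{-1}\mathbb E\psi(A_+,A_-)$ by at most $4(k-1)p(y)/M$. Jensen's inequality and integration in y give (15).

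By (14) and (15), $G(P)\ge\mathrm{mmse}_{cm_{n,\varepsilon}}(P)-\delta/2$.

Equip $\{\pm1\}\times\mathcal Y$ with the measure Λ that equals $Mp(y)\,dy$ on each copy of $\mathcal Y$. Its mass is 2M. To a record $(s,t)$, associate the function

$$\omega(s',y)=\mathbb 1_{s'=s}\,\frac{\tilde w(y|t)}{Mp(y)},$$

with $0/0=0$. Then $0\le\omega\le1$ and $\int\omega\,d\Lambda\le1$.

Let Q be the true law of the records. Write $a=\mathbb E_Q\omega$, $a_0=\mathbb E_P\omega$ and $\Delta=a-a_0$, and note that $a_0\le1/M$. We will construct a test that accepts in case (A) and rejects in case (B), each with probability at least 2/3:

$$\text{(A)}\ \int|\Delta|\,d\Lambda\le2\varepsilon',\qquad\qquad\text{(B)}\ \int(a_0-a)_+\,d\Lambda\ge\delta/8.$$

This suffices. Output $G(P)-\delta/2$ on acceptance and zero otherwise. Every Q with $\mathrm{TV}(Q,P)\le\varepsilon$ satisfies (A), so (4) holds. Also, $G(P)-G(Q)\le4\int(a_0-a)_+\,d\Lambda$. Hence every Q with $\mathrm{mmse}(Q)<G(P)-\delta/2$ satisfies (B), and the certificate is sound.

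*The statistic.* Split the sample into four batches of N records. From the first, form $V=\prod_{i\le b}(1-\omega_i)$ and the measure $d\Lambda'=V\,d\Lambda$. Let $\hat a$ and $\hat a'$ be the averages of ω over the second and third batches. From the fourth, form

$$H=L^{-2}+\sum_{j=0}^{L-1}\alpha_j\prod_{i\le(j+1)b}(1-\omega_i).$$

Then $|H|\le A:=6^L$. With $v=(1-a)^b$, we have $\mathbb EV=v$ and $\mathbb EH=R:=L^{-2}+v\phi_L(v)$. The test accepts if

$$Z:=M\int(\hat a-a_0)(\hat a'-a_0)H\,d\Lambda'\le\theta:=\frac{\delta^2}{2048}.$$

Conditionally on the first batch, Z has mean $\bar Z=M\int\Delta^2R\,d\Lambda'\ge0$.

*The mean in case (A).* Lemma 1 gives $R\le2$ and $(1-v)R\le L^{-2}$. Since $abv\le1-v$, it follows that $avR\le1/(bL^2)$. Using $|\Delta|\le\max\{a,1/M\}$ and (14),

$$\mathbb E\bar Z=M\int\Delta^2vR\,d\Lambda\le2\varepsilon'\max\Big\{\frac M{bL^2},2\Big\}\le32\kappa.$$

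If $\kappa\le\theta/640$, then $\bar Z\le\theta/2$ with probability at least 0.9.

*The mean in case (B).* On $E=\{a<a_0\}$ we have $1-v\le b/M\le1/(20L^2)$, so $R\ge1/2$ by (5). Markov's inequality, applied to $\int_E|\Delta|(1-V)\,d\Lambda$, shows that $\int_E|\Delta|\,d\Lambda'\ge\delta/16$ with probability at least 0.9. In that event, Cauchy–Schwarz gives

$$\bar Z\ge\frac M2\cdot\frac{(\delta/16)^2}{2M}=2\theta.$$

*The variance.* Condition on the first batch and use the inner product of $L^2(\Lambda')$. Put $D=M\|\Delta\|^2$, so that $D\le L^2\bar Z$, and put $\zeta=\sqrt M/N$. For independent records, $0\le\langle\omega,\omega'\rangle\le1$. Since $\|a_0\|^2\le1/M$,

$$\rho^2:=\mathbb E\langle\omega,\omega'\rangle^2\le\|a\|^2\le2(D+1)/M.$$

The number ρ is the Hilbert–Schmidt norm of $\mathbb E[\omega\otimes\omega]$. Hence

$$\mathbb E\langle\omega,g\rangle^2\le\rho\|g\|^2\quad\text{for every }g\in L^2(\Lambda').\tag{16}$$

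Write $\xi=\hat a-a$ and $\xi'=\hat a'-a$. Then Z is a sum of four uncorrelated terms:

$$Z=M\langle\xi\xi',H\rangle+M\langle\xi,\Delta H\rangle+M\langle\xi',\Delta H\rangle+M\langle\Delta^2,H\rangle.$$

The first has variance at most $M^2A^2\rho^2/N^2\le2A^2\zeta^2(D+1)$. By (16), each of the next two has variance at most

$$M^2A^2\rho\|\Delta\|^2/N\le\sqrt2A^2\zeta(D+1)^{3/2}.$$

For the last term, replace $\omega_i$ by zero in H. This changes H by at most $A\omega_iV_i$, where $V_i=\prod_{l\le b,\,l\ne i}(1-\omega_l)$ is formed from the fourth batch and is independent of $\omega_i$. Pointwise,

$$\Delta^2\,\mathbb EV_i^2\le\max\{a^2(1-a)^{b-1},M^{-2}\}\le4/b^2.$$

By Efron–Stein and (16), the variance of this term is at most

$$M^2A^2\rho\sum_{i\le N}\mathbb E\|\Delta^2V_i\|^2\le\frac{4NMA^2\rho D}{b^2}\le16\sqrt2A^2L^2\zeta(D+1)^{3/2}.$$

Set $x=\varepsilon'n\ge1$. Then $\zeta\le8\sqrt{\kappa L/x}\le1$ and $A^2\le36(1+x)^{1/5}$, while $L=O(\log(1+x))$. Adding the four estimates gives

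$$\mathrm{Var}(Z\mid\text{first batch})\le C_1A^2L^6\zeta\,(1+\bar Z)^2\le C_2\sqrt\kappa\,(1+\bar Z)^2,$$

with absolute constants $C_1$ and $C_2$.

Choose κ so small that Chebyshev's inequality gives $|Z-\bar Z|\le\theta(1+\bar Z)/4$ with probability at least 0.9. On this event, $\bar Z\le\theta/2$ implies acceptance and $\bar Z\ge2\theta$ implies rejection. The test is therefore correct with probability at least 0.8 in both cases. □

Theorems 2 and 3 establish (1). Their proofs use only the properties of ψ listed in Section II-A, and $\min\{a,b\}$ has all of them. Therefore (1) also holds with the minimum probability of error in place of the MMSE throughout. Theorem 1 uses the specific form of the squared loss.

## VI. Worst-Case Auditing and Additive Gaussian Post-Processing

Let $n^*(\delta)$ be the least n for which some sound certificate satisfies $\hat\ell\ge\mathrm{mmse}(P)-\delta$ with probability at least 2/3 under every P. We bound this quantity by viewing the mechanism as a communication channel.

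A code $t_1,\dots,t_M\in\mathcal T$ has optimal average success probability $M^{-1}\int\max_iw(y|t_i)\,dy$. Let $P_c(M)$ be the supremum of this probability over all codes of size M.

**Proposition 2.** *For every P and m,*

$$\mathrm{mmse}(P)-\mathrm{mmse}_m(P)\le4P_c(m).$$

*Conversely, let T be a uniformly chosen entry of a code of size M with success probability q, and let S be uniform and independent of T. Then $\mathrm{mmse}(P)=1$ and $\mathrm{mmse}_m(P)\le1-q^2+m/M$.*

*Proof.* In the proof of Proposition 1, the Lipschitz property of ψ gives $-d\Phi\le4u''d\lambda$. The gap is therefore at most $4J$, where

$$J:=\iint u''u^{m-1}\,d\lambda\,dy=\frac1m\,\mathbb E\int\frac{\sum_iW_i^2}{\sum_iW_i}\,dy\le\frac1m\,\mathbb E\int\max_iW_i\,dy\le P_c(m).$$

For the second claim we may assume $m\le M$. Now $\Phi=-u'$, so the gap equals J. For each y, a given codeword maximizing $w(y|\cdot)$ appears in the list with probability at least

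$$1-(1-1/M)^m\ge\frac mM\Big(1-\frac m{2M}\Big).$$

By Cauchy–Schwarz,

$$J\ge\Big(\frac1m\,\mathbb E\int\max_iW_i\,dy\Big)^2\ge q^2\Big(1-\frac m{2M}\Big)^2\ge q^2-\frac mM.\qquad\square$$

**Theorem 4.** *For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that the following hold for every mechanism of Section II-A and every $M\ge2$.*

*(a) If $P_c(M)\le\delta/8$, then $n^*(\delta)\le C_\delta M/\log M$.*

*(b) If $P_c(M)>\delta^{1/3}$, then $n^*(\delta)\ge c_\delta M/\log M$.*

*Proof.* For (a), apply Theorem 1 with

$$\alpha=1/3,\quad n=\lceil BM/\log M\rceil,\quad L=\lfloor\tfrac18\log n\rfloor,\quad m=\max\{M,\lceil n/L\rceil\}.$$

If B is large enough in terms of δ, then $L\ge\frac1{32}\log M$, and both $4m/(nL)$ and 2τ are at most $\delta/4$. Proposition 2 gives $\mathrm{mmse}_m(P)\ge\mathrm{mmse}(P)-\delta/2$.

For (b), take the distribution in Proposition 2 with $q>\delta^{1/3}$. Put $g=\delta^{2/3}-\delta$ and $\varepsilon=g/16$. We may assume that $n^*(\delta)$ is finite. Let $n=\max\{n^*(\delta),n_0\}$, where $n_0=n_0(\delta)$ makes the last term in Theorem 2 at most $g/4$. With $k=\lceil Cm_{n,\varepsilon}\rceil$, (3) and Theorem 2 give

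$$1-4\varepsilon-\delta\le\mathrm{cert}_{n,\varepsilon}(P)\le1-\delta^{2/3}+k/M+g/4.$$

Hence $k\ge gM/2$. Since $k=O_\delta(n\log n)$ and $n\le n_0n^*(\delta)$, the claim follows. □

**Corollary 1.** *Let $\mathcal T$ be the ball of radius r in $\mathbb R^d$, and let the mechanism add $\mathcal N(0,\sigma^2I_d)$ noise. Fix $\delta\in(0,1)$.*

*(a) For fixed d, as $r/\sigma\to\infty$,*

$$n^*(\delta)=\Theta_{d,\delta}\Big(\frac{(r/\sigma)^d}{\log(r/\sigma)}\Big).$$

*(b) If $r^2=\mathrm{snr}\cdot d\sigma^2$ with $\mathrm{snr}>0$ fixed, then*

$$\lim_{d\to\infty}\frac1d\log n^*(\delta)=\frac12\log(1+\mathrm{snr}).$$

*Proof.* For (a), we have $MP_c(M)\le\int\sup_tw(y|t)\,dy=O_d((r/\sigma)^d)$. Conversely, take the points in the ball of a cubic grid whose spacing is a large constant multiple of σ. They form a code of size $\Theta_{d,\delta}((r/\sigma)^d)$ with success probability above $\delta^{1/3}$.

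For (b), the Gaussian coding theorem and its strong converse [17] state that $P_c(\lceil e^{dR}\rceil)$ tends to one for $R<\frac12\log(1+\mathrm{snr})$ and to zero for $R>\frac12\log(1+\mathrm{snr})$. Theorem 4 gives both conclusions. □

For scalar bounded features, the small-noise Barron estimate in [1] is of order $\sigma^{-4}\log(1/\sigma)$, under a separation assumption. The resulting correction is small only when $n\gg\sigma^{-16}$. That method needs only sanitized samples. Corollary 1 shows that with unsanitized records, order $\sigma^{-1}/\log(1/\sigma)$ samples are necessary and sufficient, without separation.

## VII. Conclusion

For a binary attribute and a known mechanism with densities, we characterized the MMSE that can be certified from unsanitized records at each distribution. It equals the MMSE of an adversary holding a list of $(n/\varepsilon)\log(1+\varepsilon n)$ records, up to a prescribed additive accuracy and constant factors in the list size, for large n and small ε. The same law holds for probability of error. For the MMSE, a moment representation gives an explicit certificate of the optimal order $n\log n$ at fixed tolerance.

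The constants have not been optimized, and the logarithmic gain in Theorem 1 appears only for large samples. Our converse also covers auditors who see only sanitized data, but our certificates need the original features. A matching characterization for those weaker auditors, distribution by distribution, is not established here.
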